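\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{Global Stochastic Zeroth-order Quadratic Optimization:\\ Oracle Complexity with One and Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex problems in $\R^n$ with $m$ noisy functional constraints can be solved to accuracy $\epsilon$ from $\mathcal O((m+1)n/\epsilon^2)$ two-point evaluations. We ask whether this budget also gives a \emph{global} solution of a nonconvex quadratic program on a ball, a problem that is solvable in polynomial time for every fixed $m$. For $m=0$ it does, up to logarithms. For $m=1$ it does not: at high accuracy, $n^{3/2-o(1)}/\epsilon^2$ evaluations are necessary, even if the constraint is a known ellipsoid. With $m$ constraints the exponent of $n$ is at least $2-1/(\lceil m/2\rceil+1)$. If $m\le n$ tends to infinity, however slowly, the complexity is $mn^{2-o(1)}/\epsilon^2$, so estimating every function nonadaptively is nearly optimal. With one-point evaluations, each exponent of $n$ increases by one. The lower bounds hold for all adaptive randomized algorithms.
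\end{abstract}

\section{Introduction}
We study how many noisy function values are needed to find a global solution of the quadratically constrained quadratic program (QCQP)
\begin{equation}\label{eq:P}
\min_{x\in X} f_0(x)\quad\text{such that}\quad f_i(x)\le 0,\quad i\in\{1,\dots,m\}.
\end{equation}
Here $X$ is the Euclidean unit ball of $\R^n$ and $f_i(x)=x^\top A_ix+b_i^\top x+c_i$. The symmetric matrices $A_i$ may be indefinite. The coefficients are unknown, and each oracle call concerns one function. One can estimate all the coefficients and solve the fitted problem, but this costs $n$ times more than estimating one gradient of each function. In convex optimization that extra factor is avoidable. The following two settings lead us to ask whether it is avoidable in~\eqref{eq:P}.

\subsection{Motivating problem I}
Nguyen and Balasubramanian~\cite{NB} prove an $\mathcal O((m+1)n/\epsilon^2)$ bound for convex problems with noisy functional constraints over a known compact set. For nonconvex problems they obtain approximate KKT points. Their simulations use a QCQP with one constraint. They report the optimality gap for convex instances and the gradient norm for nonconvex ones, and recall that general QCQPs are NP-hard. For fixed $m$, however, \eqref{eq:P} is solvable in polynomial time~\cite{Bar,Bie}. Computation therefore does not prevent a method from driving the global gap to zero at the convex rate. We show that a lack of information does.

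\subsection{Motivating problem II}
Model-based derivative-free methods fit quadratics to function values and optimize them over a trust region~\cite{CSV}. With constraints, a standard subproblem is that of Celis, Dennis and Tapia (CDT)~\cite{CDT}: minimize a quadratic over the intersection of two ellipsoids. Only the minimizer is used afterwards, so one would like to know whether accurate models are really necessary.

\subsection{Related works}
For convex objectives, two-point feedback has complexity of order $n/\epsilon^2$~\cite{DJWW,Sh17}, and one-point feedback requires $\Omega(n^2/\epsilon^2)$ calls~\cite{Sh13}. For convex functional constraints, Abronin, Gasnikov and Dvinskikh~\cite{AGD} recently gave accelerated two-point methods. They also proved lower bounds of order $n/\epsilon^2$ and, when a call returns one function, $m/\epsilon^2$. The lower bounds we know of for~\eqref{eq:P} in the noise-dominated regime all have these convex orders.

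For nonconvex quadratics on the ball, work on low-rank bandit problems~\cite{Hua,LH} shows that adaptive algorithms can attain the one-point dimension factor $n^2$. With exact data, the trust-region problem and its generalized form have nearly linear-time algorithms~\cite{HK,JL}. These results concern a single quadratic constraint in total, where there is hidden convexity.

\subsection{Methodology and Main Contributions}
We embed a spiked random matrix problem in~\eqref{eq:P}. A few convex constraints select one of many subspaces, and the spike can only be found by examining the right one. A chain of hidden random matrices makes each examination about as costly as a gradient in $\R^n$. This gives the following results, summarized in Table~\ref{tab}.
\begin{itemize}
\item The CDT problem needs polynomially more evaluations than the trust-region problem, even when both ellipsoids are known (Theorems~\ref{thm:up} and~\ref{thm:low}).
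\item When $m\to\infty$, we determine the oracle complexity up to a factor $n^{o(1)}$. It is the cost of learning all $m+1$ functions.
\end{itemize}
For fixed $m\ge1$ a gap remains between our upper and lower exponents.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Constraints besides the ball & Lower bound & Upper bound\\
\midrule
$m=0$ & $n$ \ \cite{DJWW} & $n\log^2 n$\\
$m=1$ & $n^{3/2-o(1)}$ & $n^2$\\
$m\ge 1$ fixed & $n^{2-1/(\lceil m/2\rceil+1)-o(1)}$ & $n^2$\\
$m\to\infty$, $m\le n$ & $mn^{2-o(1)}$ & $mn^2$\\
\bottomrule
\end{tabular}
\caption{Order of $\epsilon^2$ times the number of two-point calls, for $\epsilon\le n^{-4}$. For one-point calls, our bounds are multiplied by $n$.}\label{tab}
\end{table}

\section{Preliminaries and Methodology}\label{sec:pre}
\textbf{Notations:} We write $[m]=\{1,\dots,m\}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The projector onto a subspace $U$ is $P_U$, and $\avg$ is a uniform average. The letters $c,C$ denote positive constants that may change between lines. Throughout, $n\ge2$, problem~\eqref{eq:P} is feasible, and $\|A_i\|,\|b_i\|,|c_i|\le1$.

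\begin{assumption}\label{as}
Each call specifies an index $i$ and uses a fresh sample $\xi$, with $\E F_i(x,\xi)=f_i(x)$ and $\operatorname{Var}F_i(x,\xi)\le2$ on $X$. A \emph{one-point} oracle returns $F_i(x,\xi)$ at a chosen $x\in X$. A \emph{two-point} oracle returns $F_i(x,\xi)$ and $F_i(x',\xi)$ at chosen $x,x'\in X$. In the latter case $F_i(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $X$, with $\E M(\xi)^2\le16$.
\end{assumption}

To treat both oracles together, put
\[
\vartheta=n\quad\text{(two-point)},\qquad \vartheta=n^2\quad\text{(one-point)}.
\]

\begin{definition}
A point $\bar x\in X$ is \emph{$\epsilon$-optimal} if $f_0(\bar x)\le f_0^*+\epsilon$ and $f_i(\bar x)\le\epsilon$ for all $i\in[m]$, where $f_0^*$ is the global optimal value. The oracle complexity $\mathsf N(m,n,\epsilon)$ is the least number of calls with which some algorithm returns such a point with probability at least $2/3$, for every instance and every oracle satisfying Assumption~\ref{as}.
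\end{definition}

Fix one function $f(x)=x^\top Ax+b^\top x+c$. For $\|x\|\le1/2$ and $u$ uniform on the unit sphere, we use the central difference
\[
G(x)=n\,[F(x+u/2,\xi)-F(x-u/2,\xi')]\,u,
\]
where $\xi'=\xi$ for the two-point oracle and $\xi'$ is independent otherwise. For a unit vector $e$, let $H(e)=G(e/2)-G(0)$.

\begin{lemma}\label{lem:est}
We have $\E G(x)=\nabla f(x)$ and $\E H(e)=Ae$. For every unit vector $a$, both $\E\ip{a}{G(x)}^2$ and $\E\ip{a}{H(e)}^2$ are at most $C\vartheta/n$.
\end{lemma}

\subsection{Algorithmic Methodology}
Two methods built from standard ingredients serve as benchmarks for the lower bound.

\medskip\noindent\textbf{Algorithm 1 (fit and solve).}
\begin{enumerate}
\item For each function, draw independent copies of the random quadratic
\[
\hat f(x)=n\ip{x}{H(e)}\ip{e}{x}+\ip{G(0)}{x}+F(0,\xi),
\]
with $e$ uniform on the sphere. Split them into $Cn$ groups of size $C\vartheta/\epsilon^2$.
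\item On a $1/10$-net of $X$, compute the median of the group means. Choose a quadratic $\tilde f_i$ within $\epsilon/8$ of these medians on the net.
\item Minimize $\tilde f_0$ over $X$ subject to $\tilde f_i\le\epsilon/2$ for $i\in[m]$.
\end{enumerate}

\noindent\textbf{Algorithm 2 (for $m=0$).}
\begin{enumerate}
\item Set $N=C\vartheta\log^2n/\epsilon^2$ and $\tau=c/\sqrt{\vartheta N}$. From a uniform unit vector $x_0$, iterate $x_{t+1}=x_t-\t\,\|x_t\|H(e_t)$ with $e_t=x_t/\|x_t\|$ and step $t=\tau$ held constant. Let $e$ be uniform among $e_0,\dots,e_{N-1}$.
\item Estimate $e^\top Ae$ to accuracy $\epsilon$ by averaging. Let $\mu$ be the minimum of $0$ and this estimate minus $2\epsilon$.
\item Minimize $\tilde f(x)=f(x)-\mu(\|x\|^2-1)$ over $X$ by $N$ steps of averaged projected stochastic gradient descent, obtaining $\hat x$.
\item If $\mu=0$, return $\hat x$. Otherwise return a random endpoint of the chord through $\hat x$ in direction $e$, chosen to have mean $\hat x$.
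\end{enumerate}
Step 1 is Oja's iteration $x_{t+1}=x_t-\tau\|x_t\|H(e_t)$; see~\cite{AL} for gap-free analyses. The convexification in Steps 3 and 4 follows~\cite{HNK}.

\section{Main results}\label{sec:main}
\subsection{Upper Bounds}
\begin{theorem}\label{thm:up}
There is an absolute constant $C$ such that, for $0\le m\le n$ and $0<\epsilon\le1$,
\[
\mathsf N(m,n,\epsilon)\le \frac{C(m+1)\,n\,\vartheta}{\epsilon^2},\qquad
\mathsf N(0,n,\epsilon)\le \frac{C\vartheta\log^2n}{\epsilon^2}.
\]
\end{theorem}

\subsection{Lower Bounds}
Our main result is the following.

\begin{theorem}\label{thm:low}
For every integer $s\ge1$ and every $\delta>0$ there is $n_0$ such that, whenever $n\ge n_0$, $2s-1\le m\le n$ and $0<\epsilon\le n^{-4}$,
\[
\mathsf N(m,n,\epsilon)\ \ge\ \frac{m\;n^{\frac{s}{s+1}-\delta}\;\vartheta}{\epsilon^2}.
\]
The bound holds for the oracle
\begin{equation}\label{eq:oracle}
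F_i(x,\xi)=f_i(x)+\xi_0+\ip{\xi_1}{x},\qquad \xi_0\sim\mathcal N(0,1),\quad \xi_1\sim\mathcal N(0,I/n)\quad\text{independent}.
\end{equation}
For $m=2s-1$ it holds even if all constraints are convex and are revealed to the algorithm. For $m=1$ the constraint is an ellipsoid.
\end{theorem}

\begin{remark}
Taking $s=1$ gives the CDT bounds $n^{3/2-o(1)}/\epsilon^2$ and $n^{5/2-o(1)}/\epsilon^2$ for the two oracles. If $m\to\infty$, every fixed $s$ is eventually allowed, so the two theorems give $\mathsf N=m\,n^{1-o(1)}\vartheta/\epsilon^2$.
\end{remark}

\begin{remark}
In~\cite{NB} the samples are Lipschitz almost surely. Conditioning~\eqref{eq:oracle} on $\|\xi_1\|\le2$ makes them $5$-Lipschitz on $X$ and changes each call by at most $e^{-n/2}$ in total variation. Our proof therefore covers that assumption for $e^{-n/5}\le\epsilon\le n^{-4}$. Measuring the violation in the Euclidean norm, as in~\cite{NB}, only makes the task harder.
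\end{remark}

\subsection{Detailed Comparison to Earlier Lower Bounds}
Spiked Gaussian matrices are also the hard instances in~\cite{SER}, for matrix-vector queries, and in~\cite{KW}, for rounds of linear measurements. Our setting differs in three ways.
\begin{itemize}
\item \textbf{Selection:} An ordinary spike is found with $\mathcal O(\log n)$ matrix-vector products. We place the spike of an $r\times r$ matrix in one of $r=Q^s$ subspaces, which form a metric analogue of a subspace design~\cite{GX}. Selecting among them takes $2s-1$ constraints and $n\asymp rQ$ variables.
\item \textbf{Detection:} We show that such a spike cannot be found while the posterior variance of the matrix has fallen by only an $o(1)$ fraction. The algorithm may adapt after every scalar measurement.
\item \textbf{Cost of access:} For $m=1$ we have $r\asymp\sqrt n$, and learning an $r\times r$ matrix directly would cost only $n/\epsilon^2$ two-point calls. We place it in the middle of a chain of hidden matrices, which raises the cost to $n^{1-o(1)}r/\epsilon^2$. Using a long product to defeat subsampling is reminiscent of $k$-fold Forrelation~\cite{AA}.
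\end{itemize}

\section{Conclusion}
Adding one known ellipsoid to the trust-region problem preserves polynomial-time solvability but raises the statistical cost by a power of the dimension. With an unbounded number of constraints, global optimization is essentially as costly as learning every function. We have not determined whether the two-point exponent for $m=1$ is $3/2$, $2$, or in between. We have also made no attempt to optimize $n_0$ or the condition $\epsilon\le n^{-4}$.

\begin{thebibliography}{99}\small
\bibitem{AA} S.~Aaronson and A.~Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AGD} V.~Abronin, A.~Gasnikov and D.~Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.
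\bibitem{AL} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA. FOCS, 2017.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Bar} A.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.}, 1993.
\bibitem{Bie} D.~Bienstock. A note on polynomial solvability of the CDT problem. \emph{SIAM J. Optim.}, 2016.
\bibitem{CDT} M.~Celis, J.~Dennis and R.~Tapia. A trust region strategy for nonlinear equality constrained optimization. In \emph{Numerical Optimization 1984}. SIAM, 1985.
\bibitem{CSV} A.~Conn, K.~Scheinberg and L.~Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
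\bibitem{DJWW} J.~Duchi, M.~Jordan, M.~Wainwright and A.~Wibisono. Optimal rates for zero-order convex optimization. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{GX} V.~Guruswami and C.~Xing. List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. STOC, 2013.
\bibitem{HK} E.~Hazan and T.~Koren. A linear-time algorithm for trust region problems. \emph{Math. Program.}, 2016.
\bibitem{HNK} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. \emph{SIAM J. Optim.}, 2017.
\bibitem{Hua} B.~Huang, K.~Huang, S.~Kakade, J.~Lee, Q.~Lei, R.~Wang and J.~Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
\bibitem{JL} R.~Jiang and D.~Li. A linear-time algorithm for generalized trust region subproblems. arXiv:1807.07563, 2018.
\bibitem{KW} P.~Kacham and D.~Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
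\bibitem{LH} T.~Lattimore and B.~Hao. Bandit phase retrieval. NeurIPS, 2021.
\bibitem{Mec} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{NB} A.~Nguyen and K.~Balasubramanian. Stochastic zeroth-order functional constrained optimization: oracle complexity and applications. arXiv:2210.04273, 2022.
\bibitem{Sh13} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem{Sh17} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 2017.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\end{thebibliography}

\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proofs for Section~\ref{sec:pre}}
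\begin{proof}[\textbf{Proof of Lemma~\ref{lem:est}}]
For a quadratic, $f(x+u/2)-f(x-u/2)=\ip{\nabla f(x)}{u}$, which gives both means. Let $\Delta$ be the bracket in the definition of $G$. For the one-point oracle, $\E[\Delta^2\mid u]\le C$, so $\E\ip aG^2\le Cn$.

For the two-point oracle we argue as in~\cite{Sh17}. Given $\xi$, the function $u\mapsto\Delta$ is odd and $M(\xi)$-Lipschitz on the sphere, so $\E_u\Delta^4\le CM(\xi)^4/n^2$. Also $\E\ip au^4\le3/n^2$. Cauchy--Schwarz gives $\E_u\ip aG^2\le CM(\xi)^2$, and we average over $\xi$. The bound for $H$ follows.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:up}}]
\emph{Algorithm 1.} By Lemma~\ref{lem:est}, $\hat f(x)$ has mean $f(x)$ and variance at most $C\vartheta$. Take a net with at most $21^n$ points. By Chebyshev's and Hoeffding's inequalities and a union bound, all medians are accurate to $\epsilon/8$ with probability at least $2/3$. Then $\tilde f_i$ exists and is within $\epsilon/4$ of $f_i$ on the net. A quadratic bounded by $S$ on $X$ is $5S$-Lipschitz there, so $\sup_X|\tilde f_i-f_i|\le\epsilon/2$. Hence the output is $\epsilon$-optimal.

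\emph{Algorithm 2.} Let $v$ be a unit eigenvector for $\lambda_{\min}=\lambda_{\min}(A)$, and let $\varrho=1-\tau\lambda_{\min}=\|I-\tau A\|$. We have $\E[\|x_{t+1}\|^2\mid x_t]\le(\varrho^2+C\tau^2\vartheta)\|x_t\|^2$. If the constant $c$ in $\tau$ is small, this gives $\E\|x_t\|^2\le2\varrho^{2t}$ for $t\le N$. The increments of the martingale $\varrho^{-t}\ip v{x_t}$ thus have total variance at most $Cc^2/n$. Its initial value has order $n^{-1/2}$, so $\|x_N\|\ge c'\varrho^N/\sqrt n$ with probability at least $0.98$. On the other hand, with probability at least $0.99$,
\[
\log\|x_N\|^2\le\sum_t\big(-2\tau\ip{e_t}{H(e_t)}+\tau^2\|H(e_t)\|^2\big)\le-2\tau\sum_te_t^\top Ae_t+C .
\]
Together these bounds give $\avg_t(e_t^\top Ae_t-\lambda_{\min})\le C\log n/(\tau N)\le\epsilon/100$.

With probability at least $0.9$, therefore, $e^\top Ae\le\lambda_{\min}+\epsilon$ and Step 2 is accurate. Then $\tilde f$ is convex, $\tilde f\le f$ on $X$, and $\tilde f=f$ on the sphere. The estimator $2G(x/2)-G(0)-2\mu x$ is unbiased for $\nabla\tilde f(x)$ and has second moment at most $C\vartheta$. Hence $\E\tilde f(\hat x)\le f_0^*+\epsilon$. If $\mu<0$, then $e^\top(A-\mu I)e\le3\epsilon$, so Step 4 increases the expectation of $\tilde f$ by at most $3\epsilon$. Markov's inequality and a rescaling of $\epsilon$ finish the proof.
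\end{proof}

We turn to Theorem~\ref{thm:low}. Standard tools are collected in Section~\ref{sec:aux}. It suffices to prove the bound up to a constant factor, since $\delta$ is arbitrary. Set
\[
L=\lceil2/\delta\rceil,\qquad \eta=(2L+6)^{-1/2},\qquad \lambda=3+53s/\eta^2,
\]
and choose $\alpha\in(0,1/100]$ with $832\,s\lambda\sqrt\alpha\,e^{50\lambda^2}\le1/10$. Put
\[
Q=\big\lfloor(n/(15sL))^{1/(s+1)}\big\rfloor,\qquad r=Q^s,\qquad p=rQ,\qquad d=\lfloor\alpha r\rfloor .
\]
Thus $p\asymp n$ and $r\asymp n^{s/(s+1)}$. From now on constants may depend on $s$ and $\delta$, and $n$ is large. Every $o(1)$ refers to $n\to\infty$, uniformly in the algorithm and in $\epsilon$ and $m$.

\subsection{A family of subspaces}
Fix a $d$-dimensional subspace $E_\emptyset\subset\R^r$. Given rotations $O_{i,j}\in SO(r)$ for $i\in[s]$ and $j\in[Q]$, define $E_w=O_{i,w_i}\cdots O_{1,w_1}E_\emptyset$ for $w\in[Q]^i$. Let $\Pi_w$ be the projector onto $E_w$.

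\begin{lemma}\label{lem:design}
The rotations can be chosen so that every $S\in\R^{r\times r}$ satisfies
\[
\avg_{w\in[Q]^s}\|\Pi_wS\Pi_w\|\le26s\alpha\|S\|+C\|S\|_F/\sqrt r .
\]
\end{lemma}
\begin{proof}
We choose the rotations one level at a time so that
\begin{equation}\label{eq:ind}
\avg_{w\in[Q]^i}\|\Pi_wP_U\|^2\le25i\alpha+(C_*/Q)^i\dim U\qquad\text{whenever }\dim U\le d,
\end{equation}
where $C_*$ depends only on $\alpha$. This is trivial for $i=0$. Assume it for $i-1$, and write $O_j=O_{i,j}$.

A \emph{frame} is an $r\times k$ matrix with orthonormal columns, where $1\le k\le d$. Call a frame $F$ \emph{typical} if $\|\Pi_wF\|\le3\sqrt\alpha$ for all $w\in[Q]^{i-1}$. A uniform frame has the law of $\Xi(\Xi^\top\Xi)^{-1/2}$ for a standard Gaussian matrix $\Xi$. By Lemma~\ref{lem:std}(a), it is typical with probability at least $1-2re^{-c\alpha r}$.

For a fixed frame $F$, the tuples in $SO(r)^Q$ that make every $O_j^\top F$ typical therefore have measure at least $1/2$. By Lemma~\ref{lem:std}(b), a Haar random tuple is within squared distance $C'k$ of this set, except with probability $2e^{-cC'rk}$. The frames have a $\sqrt\alpha$-net in operator norm of size at most $(3/\sqrt\alpha)^{rk}$. For large $C'=C'(\alpha)$, a union bound over these nets and over $k$ gives a tuple such that every frame $F$ admits a decomposition
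\[
O_j^\top F=F_j+\Delta_j+\Delta_j',\qquad F_j\text{ typical},\qquad \sum_j\|\Delta_j\|_F^2\le C'k,\qquad \|\Delta_j'\|\le\sqrt\alpha .
\]
Let $P_j$ project onto the right singular vectors of $\Delta_j$ with singular value above $\sqrt\alpha$. Let $U_j$ be the range of $O_j^\top FP_j$. Then $\dim U_j\le k$ and $\sum_j\dim U_j\le C'k/\alpha$. Moreover,
\[
\|\Pi_{(w,j)}F\|^2\le\|\Pi_wO_j^\top FP_j\|^2+\|\Pi_wO_j^\top F(I-P_j)\|^2\le\|\Pi_wP_{U_j}\|^2+25\alpha .
\]
Averaging proves~\eqref{eq:ind} with $C_*=C'/\alpha$.

Since $Q^s=r$, for $i=s$ the right side of~\eqref{eq:ind} is at most $26s\alpha$ when $\dim U\le2cr$, for a small $c$. Let $S'$ be the best approximation of $S$ of rank $\lfloor cr\rfloor$, and let $U$ be the sum of its row and column spaces. Then $\|\Pi_wS'\Pi_w\|\le\|S\|\|\Pi_wP_U\|^2$ and $\|S-S'\|\le\|S\|_F/\sqrt{cr}$.
\end{proof}

\subsection{Finding a spike requires learning its background}
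A \emph{scheme} for an unknown $W$ in a Euclidean space makes a bounded number $N$ of measurements. At step $t$ it chooses $J_t$, using past outcomes and private randomness, and observes $\ip{J_t}{W}$ plus fresh $\mathcal N(0,1)$ noise. The \emph{weight} of this measurement is $\|J_t\|_F^2$. The transcript $\mathcal F_t$ includes the private randomness. We use the transcript statistics $S_t,\Gamma_t,K_t,g_t$ of Lemma~\ref{lem:filter}. When $W$ is standard Gaussian, its posterior is $\mathcal N(S_t,I-\Gamma_t)$.

\begin{lemma}\label{lem:spike}
Let $E\subset\R^r$ have dimension $d$ and projector $\Pi$. Let $u,v$ be uniform on its unit sphere and let $Z$ be an $r\times r$ standard Gaussian matrix, all independent. Let $W=Z$ under $\PP_0$ and $W=Z+\lambda\sqrt d\,uv^\top$ under $\PP_1$. Consider a scheme with $\|J_t\|_F\le r^{-2}$, and a unit vector $\hat u$ and an event $\mathcal E$ determined by its transcript. For some $\gamma=\gamma(\lambda)>0$,
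\[
\PP_1\Big(|\ip{\hat u}{u}|\ge\tfrac1{2\lambda}\ \text{or}\ \mathcal E\Big)\le\frac1{10}+e^{50\lambda^2}\Big[\PP_0(\mathcal E)+\frac{16\lambda\,\E_0\|\Pi S_N\Pi\|}{\sqrt d}+\frac{2\,\E_0\tr\Gamma_N}{\gamma d^2}\Big]+o(1).
\]
\end{lemma}
\begin{proof}
Put $\theta=\lambda\sqrt d$, and let $\pi$ be the prior of $(u,v)$. By Lemma~\ref{lem:filter}, its posterior under $\PP_1$ is
\[
d\mu\ \propto\ \exp\big(\theta u^\top Sv-\tfrac{\theta^2}2q\big)\,d\pi,\qquad q=\ip{uv^\top}{\Gamma(uv^\top)}\in[0,1],
\]
where we omit the time index. In Steps 1 and 2, suppose that
\begin{equation}\label{eq:calm}
\|\Pi S\Pi\|\le\frac{\sqrt d}{8\lambda},\qquad\|S\|_F^2\le2\gamma d^2,\qquad\tr\Gamma\le2\gamma d^2 .
\end{equation}

\emph{Step 1: rare events stay rare.} Since $\int_0^1dq/q=\infty$, there are $q_0=q_0(\lambda)>0$ and a smooth function $\chi$ on $[0,1]$ with
\[
\chi(q)=q\ \text{ for }q\le q_0,\qquad0\le\chi'\le1,\qquad\sqrt q\,\chi'(q)+q|\chi''(q)|\le\frac1{8\lambda^2}.
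\]
Indeed, let $\chi'$ decrease slowly in $\log q$ and reach zero before $\sqrt q=1/(16\lambda^2)$. Define $\tilde\mu$ like $\mu$, with $\chi(q)$ in place of $q$.

We have $\E_\pi q\le\tr\Gamma/d^2\le2\gamma$. By Jensen's inequality, both normalizing constants are at least $e^{-\lambda^2\gamma d}$. By Lemma~\ref{lem:mgf}, $\E_\pi e^{2\theta u^\top Sv}\le e^{8\lambda^2\gamma d}$. Cauchy--Schwarz now gives, for every event $\mathcal B$,
\begin{equation}\label{eq:rare}
\max\{\mu(\mathcal B),\tilde\mu(\mathcal B)\}\le\pi(\mathcal B)^{1/2}e^{5\lambda^2\gamma d}.
\end{equation}
The function $\sqrt q$ is $1$-Lipschitz in geodesic distance, so $\pi(q>q_0)\le2e^{-cq_0d}$ if $\gamma\le q_0/8$. Likewise $\pi(|\ip au|\ge1/(2\lambda))\le2e^{-d/(8\lambda^2)}$ for every unit vector $a$. Fix $\gamma$ so small that~\eqref{eq:rare} is exponentially small in $d$ for both events. Since $\mu$ and $\tilde\mu$ agree conditionally on $q\le q_0$, they are exponentially close in total variation.

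\emph{Step 2: the posterior mean is small.} Along a unit-speed geodesic on the product of the two spheres, $D=uv^\top$ satisfies $\|\dot D\|_F=1$ and $\ddot D=-D+2\dot u\dot v^\top$. Thus $\ddot D$ has nuclear norm at most $2$. Using $0\preceq\Gamma\preceq I$, we get $|\dot q|\le2\sqrt q$ and $\ddot q\ge-4\sqrt q$. The Hessian of $-\theta u^\top Sv+\theta^2\chi(q)/2$ is therefore at least
\[
-2\theta\|\Pi S\Pi\|-2\theta^2\big(\sqrt q\,\chi'+q|\chi''|\big)\ge-d/2 .
\]
The Ricci curvature is $d-2$, so by Lemma~\ref{lem:std}(c), $\tilde\mu$ has Poincar\'e constant at most $3/d$. It is also invariant under $(u,v)\mapsto(-u,-v)$. Hence $\E_{\tilde\mu}\ip au^2$ and $\E_{\tilde\mu}\ip av^2$ are at most $3/d$ for all unit $a$, and $\|\E_{\tilde\mu}uv^\top\|\le3/d$. This matrix has rank at most $d$, so Step 1 yields
\begin{equation}\label{eq:mean}
\|\E_\mu uv^\top\|_F^2\le(9+o(1))/d .
\end{equation}

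\emph{Step 3: relative entropy.} Say that an \emph{alarm} occurs at time $t$ if
\[
\|\Pi S_t\Pi\|>\sqrt d/(16\lambda),\qquad\text{or}\quad\|S_t\|_F^2>\gamma d^2,\qquad\text{or}\quad\tr\Gamma_t>\gamma d^2 .
\]
Let $\tau$ be the first alarm time, or $N$ if there is none. Under $\PP_1$, given $u,v$ and $\mathcal F_{t-1}$, the variable $g_t$ is Gaussian with variance $1$ and mean $\theta\ip{K_t}{uv^\top}\in[-1,1]$. Also $\|K_t\|_F\le r^{-2}$ and $\sum_t\|K_t\|_F^2\le r^2$. Therefore
\[
\PP_1\big(\exists t:\|S_t-S_{t-1}\|_F>1\big)\le\E_1\sum_tg_t^4\|K_t\|_F^4\le10/r^2 .
\]
Outside this event, \eqref{eq:calm} holds at time $\tau$. Let $\Theta_t=\E_1[uv^\top\mid\mathcal F_t]$. Since always $\|\Theta_t\|_F\le1$, \eqref{eq:mean} gives $\E_1\|\Theta_\tau\|_F^2\le10/d$.

Under $\PP_1$, the law of $g_t$ given $\mathcal F_{t-1}$ is a Gaussian location mixture. The logarithmic derivative of its density relative to $\mathcal N(0,1)$ is $\theta\ip{K_t}{\Theta_t}$. The chain rule and Lemma~\ref{lem:std}(d) give
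\[
\mathrm{KL}\big(\PP_1|_{\mathcal F_\tau}\,\big\|\,\PP_0|_{\mathcal F_\tau}\big)\le\frac{\theta^2}2\E_1\sum_{t\le\tau}\ip{K_t}{\Theta_t}^2\le\frac{\theta^2}2\E_1\sum_{t\le\tau}\ip{K_t}{\Theta_\tau}^2\le\frac{\theta^2}2\E_1\|\Theta_\tau\|_F^2\le5\lambda^2 .
\]
The second inequality uses $\Theta_t=\E_1[\Theta_\tau\mid\mathcal F_t]$ on $\{t\le\tau\}$. The third uses $\Gamma_\tau\preceq I$.

\emph{Step 4: conclusion.} The event $\mathcal A=\{\text{some alarm}\}\cup\mathcal E$ is $\mathcal F_\tau$-measurable. The variational formula for relative entropy gives
\[
50\lambda^2\,\PP_1(\mathcal A)\le5\lambda^2+\log\E_0e^{50\lambda^2\mathbf 1_{\mathcal A}}\le5\lambda^2+e^{50\lambda^2}\PP_0(\mathcal A).
\]
Under $\PP_0$, $S_t$ is a martingale, $\tr\Gamma_t$ is nondecreasing, and $\E_0\|S_N\|_F^2=\E_0\tr\Gamma_N$. By Doob's and Markov's inequalities, $\PP_0(\mathcal A)$ is at most the bracket in the statement. If there is no alarm, Step 1 with $a=\hat u$ shows that $|\ip{\hat u}u|\ge1/(2\lambda)$ has posterior probability $o(1)$.
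\end{proof}

\subsection{Making a small matrix costly to learn}
Let $V_1,\dots,V_{2L}$ be independent $p\times r$ matrices with independent $\mathcal N(0,1/p)$ entries, and let $V_0=V_{2L+1}=I_r$. Write $V$ for this collection. For an independent $r\times r$ matrix $W$, define the \emph{chain} $Y=(Y_0,\dots,Y_{2L})$ by
\[
Y_\ell=V_\ell D_\ell V_{\ell+1}^\top,\qquad D_L=W/\sqrt r,\qquad D_\ell=I_r\quad(\ell\ne L).
\]
A scheme for $Y$ observes $\sum_\ell\ip{M_{t,\ell}}{Y_\ell}$ plus noise. Given $V$, it is a scheme for $W$ with $J_t=r^{-1/2}V_L^\top M_{t,L}V_{L+1}$. Below, $S_N$ and $\Gamma_N$ refer to this induced scheme.

\begin{lemma}\label{lem:hide}
If $W$ is standard Gaussian and the total weight of a scheme for $Y$ is at most $B=p^{2-\delta}r$, then $\E\tr\Gamma_N=o(r^2)$.
\end{lemma}
\begin{proof}
With out-of-range terms set to zero, define
\[
R_\ell=\sum_t\big(M_{t,\ell}M_{t,\ell}^\top+M_{t,\ell-1}^\top M_{t,\ell-1}\big),\qquad\Lambda_\ell=V_\ell^\top R_\ell V_\ell,\qquad\varphi=\frac{r\log p}{p}.
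\]
Note that $\tr R_\ell\le B$. Let $\mathcal G_\ell$ be generated by the transcript, $W$, and all $V_{\ell'}$ with $\ell'\ne\ell$. Put $\hat V_\ell=\E[V_\ell\mid\mathcal G_\ell]$ and $\tilde V_\ell=V_\ell-\hat V_\ell$. The observations are affine in $V_\ell$. By Lemma~\ref{lem:filter}, $\tilde V_\ell$ is conditionally centered Gaussian with covariance at most $I/p$. (It is zero at the two ends.) So every $\mathcal G_\ell$-measurable matrix $\Xi$ satisfies
\begin{equation}\label{eq:resid}
\E\big[\|\tilde V_\ell^\top\Xi\|_F^2\mid\mathcal G_\ell\big]\le(r/p)\|\Xi\|_F^2 .
\end{equation}
The finitely many estimates below hold simultaneously with probability $1-o(1)$. First, $\|V_\ell\|\le2$ and $\|D_\ell\|\le3$. By Jensen's and Markov's inequalities, $\|\hat V_\ell\|^2\le\log p$ and $\|R_\ell^{1/2}\tilde V_\ell\|_F^2\le B\varphi$. Let $\nu_\ell(k)$ be the square of the $(k+1)$-st singular value of $\hat V_\ell$.

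\emph{Step 1: from knowledge of $V_\ell$ to alignment with it.} Let $P$ remove the top $k$ right singular vectors of $\hat V_\ell$. With eigenvalues in decreasing order,
\begin{equation}\label{eq:tail}
\sum_{j>k}\lambda_j(\Lambda_\ell)\le\|R_\ell^{1/2}V_\ell P\|_F^2\le2B\big(\nu_\ell(k)+\varphi\big).
\end{equation}

\emph{Step 2: from alignment with the neighbors to knowledge of $V_\ell$.} Fix $\ell\in[2L]$, and condition on $W$ and the other $V_{\ell'}$. We obtain a scheme for the standard Gaussian matrix $\sqrt p\,V_\ell$, with measurements
\[
J_t'=p^{-1/2}\big(M_{t,\ell}V_{\ell+1}D_\ell^\top+M_{t,\ell-1}^\top V_{\ell-1}D_{\ell-1}\big).
\]
Write $\sqrt p\,\hat V_\ell=\sum_tg_t'K_t'$ as in Lemma~\ref{lem:filter}. For a fixed unit vector $e\in\R^r$, put $x=\sqrt p\,\hat V_\ell e$ and $\Omega=\sum_t(K_t'e)(K_t'e)^\top$. That lemma gives $\Omega\preceq I$ and $\tr\Omega\le\sum_t\|J_t'e\|^2$.

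We use the method of mixtures, as in~\cite{APS}. For each fixed $a$, $\E\exp(\ip ax-a^\top\Omega a/2)=1$. Integrating over $a\sim\mathcal N(0,I_p)$ gives
\[
1=\E\Big[\det(I+\Omega)^{-1/2}\exp\big(\tfrac12x^\top(I+\Omega)^{-1}x\big)\Big]\ge\E\exp\big(\tfrac14\|x\|^2-\tfrac12\tr\Omega\big).
\]
Apply Markov's inequality on a $p^{-3}$-net of unit vectors $e$, of size at most $(3p^3)^r$. On this net,
\[
p\|\hat V_\ell e\|^2\le2\sum_t\|J_t'e\|^2+Cr\log p .
\]
Both quadratic forms in $e$ have norm at most $p^3$, so the inequality extends to all unit $e$ with a larger $C$. Consequently,
\begin{equation}\label{eq:loewner}
\hat V_\ell^\top\hat V_\ell\preceq\frac4{p^2}\big(D_\ell\Lambda_{\ell+1}D_\ell^\top+D_{\ell-1}^\top\Lambda_{\ell-1}D_{\ell-1}\big)+C\varphi I .
\end{equation}

\emph{Step 3: decay along the chain.} Let $k_0=\lceil rp^{-\delta/2}\rceil$. By~\eqref{eq:tail}, $\lambda_{k+k_0+1}(\Lambda_\ell)\le2p^{2-\delta/2}(\nu_\ell(k)+\varphi)$. Weyl's inequalities and~\eqref{eq:loewner} give
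\[
\nu_\ell(2k+2k_0)\le Cp^{-\delta/2}\big(\nu_{\ell-1}(k)+\nu_{\ell+1}(k)\big)+C\varphi,\qquad\ell\in[2L].
\]
Start from $\nu_\ell(0)\le\log p$. The indices $L$ and $L+1$ are at distance at least $L$ from both ends, so we can iterate $L$ times. Since $p^{-L\delta/2}\log p\le\varphi$, we obtain
\[
\nu_L(k_*),\ \nu_{L+1}(k_*)\le C\varphi,\qquad k_*=2^{L+1}k_0=o(r).
\]

\emph{Step 4: the middle matrix.} Let $P$ remove the top $k_*$ right singular vectors of $\hat V_L$, and let $P'$ remove the top $k_*$ eigenvectors of $\Lambda_{L+1}$. The matrices $\Xi_t=M_{t,L}V_{L+1}P'$ are $\mathcal G_L$-measurable, and $\sum_t\|\Xi_t\|_F^2\le CB\varphi$ by~\eqref{eq:tail}. By~\eqref{eq:resid} and the conditional Markov inequality, $\sum_t\|\tilde V_L^\top\Xi_t\|_F^2\le\varphi\sum_t\|\Xi_t\|_F^2$. Also $\|\hat V_LP\|^2\le C\varphi$. Hence
\[
\sum_t\|PJ_tP'\|_F^2\le CB\varphi^2/r=Cr^2p^{-\delta}\log^2p .
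\]
The subspace $\{P\Xi P':\Xi\in\R^{r\times r}\}$ has codimension at most $2k_*r$. Use $\Gamma_N\preceq\sum_tJ_t\otimes J_t$ on this subspace and $\Gamma_N\preceq I$ on its complement. This gives $\tr\Gamma_N=o(r^2)$ with probability $1-o(1)$. Since always $\tr\Gamma_N\le r^2$, the lemma follows.
\end{proof}

We now combine the three lemmas. Draw $w$ uniformly from $[Q]^s$, and define $\PP_0$ and $\PP_1$ as in Lemma~\ref{lem:spike} with $E=E_w$.

\begin{proposition}\label{prop}
Consider a scheme for $Y$ with total weight at most $B$ and individual weights at most $n^{-6}$. Let $\mathcal E$ be an event of its transcript, and let $\hat u$ be a unit vector determined by the transcript and $V$. Then
\[
\PP_1\big(|\ip{\hat u}u|\ge1/(2\lambda)\ \text{or}\ \mathcal E\big)\le1/5+e^{50\lambda^2}\PP_0(\mathcal E)+o(1).
\]
\end{proposition}
\begin{proof}
With probability $1-o(1)$ all $\|V_\ell\|\le2$, and then $\|J_t\|_F\le r^{-2}$. Apply Lemma~\ref{lem:spike} conditionally on $V$ and $w$, and average. Under $\PP_0$, the matrix $S_N$ is independent of $w$, and $\E_0\|S_N\|\le\E\|Z\|\le2\sqrt r$. By Lemma~\ref{lem:hide}, $\E_0\|S_N\|_F^2=\E_0\tr\Gamma_N=o(r^2)$. Lemma~\ref{lem:design} therefore gives
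\[
\E_0\|\Pi_wS_N\Pi_w\|\le(52s\sqrt\alpha+o(1))\sqrt d .
\]
The choice of $\alpha$ completes the proof.
\end{proof}

\subsection{Encoding the chain in a quadratic program}
A few convex constraints and a nonconvex objective can force the variables to be approximate eigenvectors of given nonsymmetric matrices. Let $\|T_i\|\le1/2$ for $i\in[s]$. For vectors $x_i$ and scalars $\zeta_i$, put
\begin{gather*}
\mathsf a_i=\|x_i\|^2-\|T_ix_i\|^2+\zeta_i^2-1,\qquad
\mathsf b_i=\mathsf a_i+\ip{x_i}{T_ix_i}-\zeta_i,\qquad
\mathsf c_i=\|T_ix_i\|^2-\zeta_i^2,\\
h=\sum_{i}(\mathsf c_i-\mathsf b_i-2\mathsf a_i)-4\sum_{i\ge2}\mathsf a_i .
\end{gather*}
The set $X'=\{\sum_i\mathsf a_i\le0\}$ is a centered ellipsoid between the balls of radii $\sqrt s$ and $\sqrt{4s/3}$. On $X'$ we impose the $2s-1$ constraints
\begin{equation}\label{eq:known}
\mathsf b_i\le0\quad(1\le i\le s),\qquad\mathsf a_i\le0\quad(2\le i\le s).
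\end{equation}
Both $\mathsf a_i$ and $\mathsf b_i$ are strongly convex in $(x_i,\zeta_i)$.

\begin{lemma}\label{lem:sel}
(a) If a point of $X'$ violates~\eqref{eq:known} by at most $\rho$, then
\[
h\ge\frac1{1+s}\sum_i\|(T_i-\zeta_iI)x_i\|^2-10s\rho .
\]
(b) If $\|x_i\|=1$ and $\zeta_i=\ip{x_i}{T_ix_i}$ for all $i$, then the point lies in $X'$, satisfies~\eqref{eq:known}, and has $h\le8\sum_i\min_\omega\|(T_i-\omega I)x_i\|^2$.
\end{lemma}
\begin{proof}
Expanding gives $\|(T_i-\zeta_iI)x_i\|^2=(1+\zeta_i^2)\mathsf c_i-2\zeta_i\mathsf b_i+(\zeta_i^2+2\zeta_i)\mathsf a_i$. Put $\sigma_i=2\zeta_i/(1+\zeta_i^2)\in[-1,1]$ and $\sigma_i'=-(\zeta_i^2+2\zeta_i)/(1+\zeta_i^2)\in[-2,2]$. Then
\[
h=\sum_i\frac{\|(T_i-\zeta_iI)x_i\|^2}{1+\zeta_i^2}-\sum_i(1-\sigma_i)\mathsf b_i-(2-\sigma_1')\sum_i\mathsf a_i-\sum_{i\ge2}(4+\sigma_1'-\sigma_i')\mathsf a_i .
\]
The three kinds of multipliers lie in $[0,2]$, $[0,4]$ and $[0,8]$, and $\zeta_i^2\le s$. This proves (a). In case (b), $\mathsf c_i=\min_\omega\|(T_i-\omega I)x_i\|^2$ and $\mathsf a_i=\mathsf b_i=-\mathsf c_i$.
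\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:low}}]
We construct instances on $X'$. After a linear map from $X$ onto $X'$, their coefficients will have norm at most a constant $C_0=C_0(s)$. Dividing by $C_0$ gives instances of~\eqref{eq:P}. It therefore suffices to consider accuracy $\rho=C_0\epsilon$ before this division.

\emph{Step 1: construction.} Let $x_i=(a_i,a_i',y_{i,1},\dots,y_{i,Q})$, with $a_i,a_i'\in\R^{2Lp+2r+2}$ and $y_{i,j}\in\R^{r\times2}$. Define
\[
T_ix_i=(a_i'/2,\ 0,\ \omega_1y_{i,1},\dots,\omega_Qy_{i,Q}),\qquad\omega_j=j\rho^{1/4}/Q .
\]
Together with the $\zeta_i$, this uses at most $15sLp\le n$ coordinates. Append the remaining ones to $x_1$, with $T_1$ zero on them. The last coordinate of each $a_i$ is a slack variable. The rest of $a_1$ consists of vectors $z_0,z_{2L+1}\in\R^r$ and $z_1,\dots,z_{2L}\in\R^p$, and a scalar $\psi$.

Put $\beta_\ell=V_\ell^\top z_\ell$, and
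\[
\mathrm{in}_i=\sum_jy_{i,j},\qquad\mathrm{out}_i=\sum_jO_{i,j}y_{i,j}\quad(i\in[s]),\qquad\mathrm{in}_{s+1}=[z_0,z_{2L+1}].
\]
For a large constant $\kappa$, fixed in Step 3, define the quadratic forms
\begin{align*}
\mathrm{Pen}&=\|(I-\Pi_\emptyset)\mathrm{in}_1\|_F^2+\sum_{i=1}^s\|\mathrm{in}_{i+1}-\mathrm{out}_i\|_F^2+\sum_{\substack{0\le\ell\le 2L\\ \ell\ne L}}\big(\|z_\ell\|^2+\|z_{\ell+1}\|^2-2z_\ell^\top Y_\ell z_{\ell+1}\big),\\
\Phi&=\kappa\,\mathrm{Pen}-\sqrt{r/d}\;z_L^\top Y_Lz_{L+1}=\kappa\,\mathrm{Pen}-\beta_L^\top W\beta_{L+1}/\sqrt d .
\end{align*}
By Lemma~\ref{lem:std}(a), with probability at least $1-e^{-cr}$,
\begin{equation}\label{eq:reg}
\max_\ell\|V_\ell^\top V_\ell-I\|\le C/\sqrt Q,\qquad\|Z\|\le3\sqrt r,\qquad\max_{w'\in[Q]^s}\|\Pi_{w'}Z\Pi_{w'}\|\le3\sqrt d .
\end{equation}
Assume~\eqref{eq:reg} in Steps 2 and 3. The form $\rho\Phi$ then has norm at most $C\rho Q=o(1)$. On $X'$ we have $\|\beta_\ell\|^2\le2s$, and each term of the last sum in $\mathrm{Pen}$ is at least $\|\beta_\ell-\beta_{\ell+1}\|^2-o(1)$. Also $|\beta_L^\top W\beta_{L+1}|\le C_1\sqrt d$, with $C_1$ independent of $\kappa$. In particular $\Phi\ge-C_1-o(1)$.

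\emph{Step 2: the spike gives a good point.} Under $\PP_1$, set $z_\ell=\eta V_\ell u$ for $\ell\le L$ and $z_\ell=\eta V_\ell v$ for $\ell>L$. Set
\[
y_{i,w_i}=\eta\,(O_{s,w_s}\cdots O_{i,w_i})^\top[u,v],\qquad y_{i,j}=0\quad(j\ne w_i),\qquad a_i'=2\omega_{w_i}a_i .
\]
Take any $\psi\in[0,\eta]$, and set the unused coordinates to zero. Since $(2L+5)\eta^2<1$, the slack variables can be chosen so that $\|x_i\|=1$. We have $\|(T_i-\omega_{w_i}I)x_i\|^2=4\omega_{w_i}^4\|a_i\|^2\le4\rho$ and $\mathrm{Pen}=o(1)$. Lemma~\ref{lem:sel}(b) gives a feasible point with
\begin{equation}\label{eq:complete}
h\le32s\rho,\qquad\Phi\le-\eta^2(\lambda-3)+o(1)=-53s+o(1).
\end{equation}

\emph{Step 3: a good point reveals the spike.} Suppose a point of $X'$ violates~\eqref{eq:known} by at most $\rho$ and has $h\le C\rho$ and $\Phi\le-9s$. Let $\omega_{\hat w_i}$ be the grid value nearest to $\zeta_i$. Every other grid value is at distance at least $\rho^{1/4}/(2Q)$ from $\zeta_i$. By Lemma~\ref{lem:sel}(a) and Cauchy--Schwarz,
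\[
\sum_{j\ne\hat w_i}\|y_{i,j}\|_F\le CQ^{3/2}\rho^{1/4}=o(1),
\]
since $Q\le\sqrt n$ and $\rho\le C_0n^{-4}$. Thus $\mathrm{out}_i=O_{i,\hat w_i}\mathrm{in}_i+o(1)$.

Since $\Phi\le0$, we have $\mathrm{Pen}\le C_1/\kappa$. Following the terms of $\mathrm{Pen}$ in order, we find that $\beta_L$ and $\beta_{L+1}$ are within $(L+s+1)\sqrt{C_1/\kappa}+o(1)$ of $E_{\hat w}$. Fix $\kappa$ so large that this and~\eqref{eq:reg} imply $\beta_L^\top Z\beta_{L+1}\le7s\sqrt d$. Then $\Phi\le-9s$ is impossible when $W=Z$. When the spike is present, it forces $\lambda\ip{\beta_L}u\ip{\beta_{L+1}}v\ge s$, and so
\begin{equation}\label{eq:sound}
|\ip{\hat u}u|\ge1/(2\lambda)\qquad\text{for }\hat u=\beta_L/\|\beta_L\| .
\end{equation}

\emph{Step 4: oracle calls are weak measurements.} Let $f$ be a known quadratic plus $\rho\Phi/C_0$, written in the coordinates of $X$. Its unknown part is a linear functional of $Y$. The coefficient of this functional is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz in $x$, both in Frobenius norm. A one-point call to~\eqref{eq:oracle} can thus be simulated by one measurement of weight at most $C\epsilon^2$.

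For a two-point call with $x'\ne x$, put $e=(x'-x)/\|x'-x\|$ and $\sigma=(f(x')-f(x))/\|x'-x\|$. Consider
\[
o_1=\sigma+\ip{\xi_1}e,\qquad o_2=f(x)-\sigma\ip ex+\xi_0 .
\]
Up to known terms, $\sqrt n\,o_1$ and $o_2$ are measurements of $Y$ with independent standard noise and total weight at most $Cn\epsilon^2$. The answers are
\[
F(x,\xi)=o_2+o_1\ip ex+\ip{\xi_1}{x-\ip exe},\qquad F(x',\xi)=F(x,\xi)+\|x'-x\|\,o_1 .
\]
The last term of $F(x,\xi)$ is independent noise that the scheme can generate. So for either oracle a call has weight at most $C\epsilon^2n^2/\vartheta\le n^{-6}$. Proposition~\ref{prop} therefore applies to any algorithm making at most
\[
N_0=\lfloor c\,\vartheta\,rp^{-\delta}/\epsilon^2\rfloor\ \asymp\ n^{\frac s{s+1}-\delta}\,\vartheta/\epsilon^2
\]
calls to $f$.

\emph{Step 5: few constraints.} Suppose $m<8s$. Minimize $h+\rho\Phi$ over $X'$ subject to~\eqref{eq:known}, adding zero constraints if needed. Assume~\eqref{eq:reg}. By~\eqref{eq:complete}, a $\rho$-optimal point has $h+\rho\Phi\le(1-21s+o(1))\rho$. Since $h\ge-10s\rho$ and $\Phi\ge-C$, it has $\Phi\le-9s$ and $h\le C\rho$. Hence it satisfies~\eqref{eq:sound}, and $\hat u$ is determined by the output and $V$. By Proposition~\ref{prop} with $\mathcal E=\emptyset$, an algorithm with $N_0$ calls succeeds with probability at most $1/5+o(1)$. This proves the theorem in this range, where $m$ is a constant, including the claims about known convex constraints.

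\emph{Step 6: many constraints.} Suppose $m\ge8s$, and let $\bar m=\lfloor m/4\rfloor$. Take $\bar m$ independent chains, with forms $\Phi_1,\dots,\Phi_{\bar m}$ in the same variables. Plant a spike only in a uniformly chosen chain $k^*$. With probability $1-o(1)$, all chains satisfy~\eqref{eq:reg}. Let $\psi_k=k\eta/\bar m$. Minimize $h$ over $X'$ subject to~\eqref{eq:known} and
\begin{gather}
\psi_1\le\psi\le\psi_{\bar m},\qquad(\psi-\psi_k)(\psi_{k+1}-\psi)\le0\quad(k<\bar m),\label{eq:grid}\\
\rho\big[\Phi_k+10s+1-\kappa'\bar m^2(\psi-\psi_k)^2\big]\le0\quad(k\le\bar m).\label{eq:hidden}
\end{gather}
These are $2s+2\bar m\le m$ constraints. Their coefficients are bounded because $\rho\bar m^2=o(1)$.

At the point of Step 2 for chain $k^*$, with $\psi=\psi_{k^*}$, every $\Phi_k$ is at most a constant. That point is therefore feasible for a large constant $\kappa'$. A $\rho$-optimal point thus has $h\le C\rho$. By~\eqref{eq:grid}, it also has $|\psi-\psi_k|\le C\bar m\rho$ for some $k$. For this $k$, \eqref{eq:hidden} gives $\Phi_k\le-10s+o(1)$. Step 3 shows that $k=k^*$ and that~\eqref{eq:sound} holds for this chain.

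Consider an algorithm with at most $c_1\bar mN_0$ calls, where $c_1=e^{-50\lambda^2}/10$. Let $\mathcal E_k$ be the event that it attempts more than $N_0$ calls to the $k$-th constraint in~\eqref{eq:hidden}. When no chain has a spike, $\avg_k\PP(\mathcal E_k)\le c_1$. For each $k$, stop the algorithm at that attempt and treat the other chains as private randomness. This is a scheme for chain $k$. Apply Proposition~\ref{prop} with $\mathcal E=\mathcal E_k$ and average over $k$. The success probability is at most $3/10+o(1)<2/3$. Hence $\mathsf N(m,n,\epsilon)>c_1\bar mN_0$, which completes the proof.
\end{proof}

\section{Auxiliary results}\label{sec:aux}
\begin{lemma}\label{lem:std}
The following facts are standard.
\begin{enumerate}
\item[(a)] \cite{DS} An $a\times b$ standard Gaussian matrix, $a\ge b$, has expected norm at most $\sqrt a+\sqrt b$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt b+t$ of $\sqrt a$.
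\item[(b)] \cite[Chapter 5]{Mec} Consider a finite product of copies of $SO(r)$, or of the unit sphere in $\R^r$, with $r\ge3$. Equip it with the uniform measure and the $\ell_2$-sum of the Frobenius, respectively geodesic, distances. Every $1$-Lipschitz function $\phi$ satisfies $\PP(|\phi-\E\phi|\ge t)\le2e^{-crt^2}$ for an absolute $c>0$.
\item[(c)] \cite[Chapter 4]{BGL} On a compact connected Riemannian manifold without boundary, let $\mu$ have density proportional to $e^{-\Psi}$. If $\mathrm{Ric}+\nabla^2\Psi\succeq aI$ with $a>0$, then $\operatorname{Var}_\mu\phi\le a^{-1}\E_\mu\|\nabla\phi\|^2$.
\item[(d)] \cite[Chapter 5]{BGL} If $\nu$ has a smooth positive density $\phi$ relative to $\mathcal N(0,1)$, then $\mathrm{KL}(\nu\|\mathcal N(0,1))\le\frac12\E_\nu[((\log\phi)')^2]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:filter}
Consider a scheme for a standard Gaussian $W$. Given $\mathcal F_t$, the law of $W$ is $\mathcal N(S_t,I-\Gamma_t)$, where $I-\Gamma_t=(I+\sum_{j\le t}J_j\otimes J_j)^{-1}$. In particular $0\preceq\Gamma_t\preceq I$ and $\Gamma_t\preceq\sum_{j\le t}J_j\otimes J_j$. Moreover,
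\[
S_t=\sum_{j\le t}g_jK_j,\qquad\Gamma_t=\sum_{j\le t}K_j\otimes K_j .
\]
Here $K_t$ is $\mathcal F_{t-1}$-measurable with $\|K_t\|_F\le\|J_t\|_F$, and $g_t$ is the $t$-th outcome standardized to be $\mathcal N(0,1)$ given $\mathcal F_{t-1}$. If $W$ is shifted by a fixed $\Delta$, the transcript has likelihood ratio $\exp(\ip\Delta{S_t}-\frac12\ip\Delta{\Gamma_t\Delta})$, and the conditional law of $g_t$ becomes $\mathcal N(\ip{K_t}\Delta,1)$.
\end{lemma}
\begin{proof}
Given the transcript, the $J_j$ are fixed and the likelihood is Gaussian in $W$. Bayes' rule gives the posterior. With $\Sigma=I-\Gamma_{t-1}$, the one-step Gaussian conditioning formula gives the increments, with $K_t=\Sigma J_t/\sqrt{1+\ip{J_t}{\Sigma J_t}}$. The likelihood ratio is $\E[\exp(\ip\Delta W-\|\Delta\|_F^2/2)\mid\mathcal F_t]$, which has the stated value. It factors as $\prod_j\exp(g_j\ip{K_j}\Delta-\ip{K_j}\Delta^2/2)$, which gives the last claim.
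\end{proof}

\begin{lemma}\label{lem:mgf}
Let $u,v$ be independent and uniform on the unit sphere of $\R^d$. If $\|\Xi\|\le1/2$, then $\E\exp(d\,u^\top\Xi v)\le\exp(\|\Xi\|_F^2)$.
\end{lemma}
\begin{proof}
Let $g,g'$ be independent standard Gaussian vectors. Comparing even moments gives $\E e^{\sqrt d\ip ua}\le\E e^{\ip ga}$ for every $a$. Applying this twice bounds the left side by $\E e^{g^\top\Xi g'}=\det(I-\Xi^\top\Xi)^{-1/2}\le e^{\|\Xi\|_F^2}$.
\end{proof}

\end{document}
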